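# The Cost of Repeating Pilots Across Tones in Sparse Massive MIMO-OFDM Channel Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much training a massive MIMO-OFDM system needs when every pilot tone carries the same pilot sequence. The channels have $p$ on-grid angle-delay coefficients, of which at most $S$ are nonzero and at most $d$ nonzeros share an angle or a delay. Suppose that $d$, $S/d^2$, and the ratio of each grid dimension to $S/d$ are at least fixed powers of $p$. Then estimation with bounded amplification of worst-case noise requires $\Omega(S\log^2 p)$ training resources, for every power-limited choice of pilots and tones and for every estimator. Random pilots on random tones attain this order, whereas $O(S\log p)$ resources suffice if the tones carry independent pilots. Both upper bounds are restricted isometry results. Under mild size restrictions they hold for every $d$, provided that the numbers of OFDM symbols and pilot tones each exceed $d$ by a fixed power of $p$.**

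## I. Introduction

A massive MIMO-OFDM channel has many coefficients, but often few are significant. Training schemes exploit this by sending pilots on $N_f$ tones during $N_t$ OFDM symbols, with $N_{tr}=N_tN_f$ far below the number $p$ of coefficients per receive antenna.

Shakeri et al. [1] compare two such schemes. The *distinct block diagonal* (DBD) model puts independent pilots on different tones. The *repetitive block diagonal* (RBD) model reuses one pilot sequence, which makes the measurement matrix a Kronecker product and the receiver cheaper. They analyze the restricted isometry property (RIP) under the DBD model, find numerically that the two models perform alike given enough training, and leave RBD guarantees open. This raises the question: *Can a well-designed repeated pilot be as economical as distinct pilots?*

Under either model, $N_f+1$ paths at a single angle can cancel on all pilot tones (cf. [2, Prop. 4.5]). We therefore allow $S$ nonzero coefficients in total, but at most $d$ per angle and per delay. This is the distributed sparsity of Dasarathy et al. [3] with an added total budget.

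Earlier work does not answer the question. The guarantee in [3] concerns a fixed matrix measured by two sparse random binary factors, whereas OFDM forces one factor to be a partial Fourier matrix. The standard Kronecker RIP bound [4] needs $N_t,N_f\gtrsim S$, and the repeated-block bound of [5] needs $N_t\gtrsim S$ in the angle-delay basis. Hierarchical RIP bounds [6], [7] need one factor to resolve all occupied angles or all occupied delays, and there may be $S$ of each. On the converse side, the Kronecker bounds of [4], [8] test one row or column at a time, so here they see only $d$. Volume arguments such as those in [9] stop at order $S\log p$.

We show that the answer is no.

- Theorem 1 applies to every power-limited RBD design and every estimator. For $\log p\le d\le\sqrt S$, stable estimation requires $N_{tr}\gtrsim S\log^2R$. Here $R$, assumed large, is the minimum of $d$ and the ratios of the grid dimensions to $S/d$.
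- Theorem 2 shows that the random RBD design of [1] has the RIP on this class when $N_{tr}\gtrsim S\log^2p$ and $N_t,N_f\ge dp^\epsilon$.
- Theorem 3 shows that $S\log p$ replaces $S\log^2p$ under the DBD model.

A squared logarithm is known to govern the RIP of random matrices with subexponential columns [10]. Failure of the RIP, however, does not by itself preclude stable recovery. Theorem 1 does, and it assumes no randomness.

*Notational Convention:* For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm. Projections are orthogonal, logarithms are natural, and $\Lambda\triangleq\lceil\log p\rceil$. The constants $c,C$ may change between occurrences. In proofs we write $k=N_t$, $n=N_f$ and $N=N_T$.

## II. Problem Formulation

Consider $N_T$ transmit antennas, $L$ delay taps and $N_0$ subcarriers, with $p\triangleq N_TL$. The channel at one receive antenna is a matrix $H=(h_{al})\in\mathbb C^{N_T\times L}$, indexed by angle and delay. Let $\mathcal H(S,d)$ contain the matrices with at most $S$ nonzeros in total and at most $d$ in each row and each column.

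Pilot tones $\omega_1,\dots,\omega_{N_f}\in\mathbb Z_{N_0}$ define $F\in\mathbb C^{N_f\times L}$ by
$$F_{il}=N_f^{-1/2}e^{\mathrm j2\pi\omega_il/N_0}.\tag{1}$$
The receiver observes $Y=\mathcal A(H)+W$, where $W$ is noise. Under the RBD model,
$$\mathcal A(H)=XHF^{\mathsf H},\tag{2}$$
where $X\in\mathbb C^{N_t\times N_T}$ is the pilot matrix multiplied by the unitary angular basis $A_T$. We denote the columns of $X$ and $F$ by $x_a$ and $f_l$. Under the DBD model, column $i$ of $HF^{\mathsf H}$ is multiplied by its own matrix $X_i$.

An RBD design is *power-limited* if $\|X\|_F^2\le N_T$ and $\|F\|_F^2\le L$. Our lower bounds do not assume (1), so they cover all tone sets, per-tone phases and power allocations.

An estimator has *noise gain* $\kappa$ if $\|\widehat H-H\|_F\le\kappa\|W\|_F$ for all $H\in\mathcal H(S,d)$ and all $W$. The map $\mathcal A$ satisfies $\mathrm{RIP}(S,d,\delta)$ if
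$$(1-\delta)\|H\|_F^2\le\|\mathcal A(H)\|_F^2\le(1+\delta)\|H\|_F^2\quad\text{for all }H\in\mathcal H(S,d).$$

## III. Lower Bounds Under the RBD Model

We begin with the standard link between stability and the quantity
$$\nu(S,d)\triangleq\min\{\|\mathcal A(H)\|_F:\ H\in\mathcal H(S,d),\ \|H\|_F=1\}.$$

**Proposition 1.** *Every noise gain satisfies $\kappa\ge1/\nu(S,d)$. Least squares over $\mathcal H(S,d)$ has noise gain $2/\nu(2S,2d)$.*

*Proof:* An estimator with finite gain maps $Y=0$ to $0$. This observation also arises from $H$ with $W=-\mathcal A(H)$, which gives the first claim. For least squares, $\widehat H-H\in\mathcal H(2S,2d)$ and $\|\mathcal A(\widehat H-H)\|_F\le2\|W\|_F$. ∎

**Theorem 1.** *Suppose that $\log p\le d\le\sqrt S$ and $R\triangleq\min\{d,\ dN_T/S,\ dL/S\}\ge e^{80}$. Then every power-limited RBD design satisfies*
$$\nu(S,d)^2\le\frac{C\,N_{tr}}{S\log^2R},$$
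*where $C$ is absolute. Hence noise gain $\kappa$ requires $N_{tr}\ge S\log^2R/(C\kappa^2)$.*

The proof builds a small cluster of strong paths that many weak, scattered paths can imitate. Each Kronecker factor contributes one logarithm through the next lemma.

Classical Gelfand width bounds [9] give kernel vectors with a comparable $\ell_2/\ell_1$ ratio, but their energy may occupy far more than $d$ coordinates. We instead plant spikes one at a time, using multiplicative updates in the spirit of Riesz products.

**Lemma 1.** *Let $\beta\ge e^{10}$, $k\ge8\beta^6$ and $N\ge4\beta^4$. For every $X\in\mathbb C^{k\times N}$ there are $h,\phi\in\mathbb R^N$ such that $Xh=X\phi$, the vector $h$ has at most $\beta^3$ nonzeros, and*
$$\|h\|_2^2\ge\frac{\log\beta}{96k},\qquad\|\phi\|_1\le3,\qquad\|\phi\|_2^2\le\frac{\beta^7}{N}.$$

*Proof:* Put $k'=2k+1$, $z_a=(1,\operatorname{Re}x_a,\operatorname{Im}x_a)\in\mathbb R^{k'}$, and $\Psi(x)=x\log(Nx)-x+1/N\ge0$.

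We maintain vectors $w\ge0$, $g$, $h$ and a clock $\theta$, and set $\phi_a=w_a-1/N+g_a$. Initially $w_a=1/N$, $g=h=0$ and $\theta=0$. The invariants are
$$\sum_a\phi_az_a=\sum_ah_az_a,\quad\|h\|_2^2=\frac{\theta}{4k'},\quad\|g\|_1\le\frac{\theta}{2\log\beta},\quad\sum_a\Psi(w_a)\le\theta.\tag{3}$$
Each step will advance $\theta$ by an amount in $[\beta^{-2},1]$ and create one entry of $h$, of modulus at most $1/(2\sqrt{k'})$. We stop once $\theta\ge(\log\beta)/8$. Thus $\theta\le(\log\beta-1)/4$ throughout, and there are at most $\beta^3$ steps. The first coordinate of the first invariant gives
$$\Big|\sum_aw_a-1\Big|\le\|g\|_1+\|h\|_1\le\frac14.\tag{4}$$

*Choice of the spike.* Call $a$ active if $0<w_a\le\beta/N$. Indices with $w_a>\beta/N$ have $\Psi(w_a)\ge w_a(\log\beta-1)$, so their total weight is at most $1/4$. Active indices in the support of $h$ have total weight at most $\beta^4/N\le1/4$. By (4), the other active indices have total weight at least $1/4$.

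Let $\Sigma=\sum_{a\text{ active}}w_az_az_a^\top$, with pseudoinverse $\Sigma^+$. Since $\sum_{a\text{ active}}w_az_a^\top\Sigma^+z_a\le k'$, some active $b$ with $h_b=0$ has $z_b^\top\Sigma^+z_b\le4k'$. Set $K_a=z_a^\top\Sigma^+z_b/(2\sqrt{k'})$ for active $a$, and $K_a=0$ otherwise. Then
$$\sum_aw_aK_a^2\le1,\qquad\sum_aw_aK_az_a=\frac{z_b}{2\sqrt{k'}}.\tag{5}$$

*Choice of its height.* The function $\Gamma(T)=\sum_aw_a(|K_a|-T)_+$ has integral at most $1/2$ over $T\ge0$. Hence some $T\in[1,\beta]$ satisfies $\Gamma(T)\le1/(2T\log\beta)$.

Let $\bar K_a$ be $K_a$ clipped to $[-T,T]$. Choose $\zeta=\pm1$ so that $\zeta\sum_{a\text{ active}}w_a\bar K_a\Psi'(w_a)\le0$, and update simultaneously
$$w_a\leftarrow w_a+\frac{\zeta w_a\bar K_a}{T},\quad g_a\leftarrow g_a+\frac{\zeta w_a(K_a-\bar K_a)}{T},\quad h_b\leftarrow\frac{\zeta}{2T\sqrt{k'}},\quad\theta\leftarrow\theta+\frac1{T^2}.$$

The weights stay nonnegative, and $\phi_a$ changes by $\zeta w_aK_a/T$. So the first invariant persists by (5), and the second is immediate. The third persists because $\|g\|_1$ grows by at most $\Gamma(T)/T$. The fourth follows from (5), the choice of $\zeta$, and
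$$\Psi(w(1+x))\le\Psi(w)+wx\Psi'(w)+wx^2\qquad(x\ge-1).$$

At termination, (3) and (4) give the bounds on $\|h\|_2$ and $\|\phi\|_1$. Each step moves $\phi$ by at most $(\sum_aw_a^2K_a^2)^{1/2}\le\sqrt{\beta/N}$ in $\ell_2$, which gives the last bound. ∎

*Proof of Theorem 1:* We have $N,L\ge RS/d\ge Rd$. If $k<d$ or $n<d$, a channel supported in one column or one row shows that $\nu=0$. So assume $k,n\ge d\ge R$. Testing a single entry shows that $\nu\le1$.

Discard the columns of $X$ and $F$ whose squared norm exceeds $2$. At least half of each remain. Apply Lemma 1 with $\beta=R^{1/8}$ to obtain $Xh=X\phi$ and $Fh'=F\psi$. Then $\|\phi\|_2^2,\|\psi\|_2^2\le d/S$, and
$$\mathcal A(hh'^\top)=\mathcal A(\phi\psi^\top),\qquad\rho^2\triangleq\|hh'^\top\|_F^2\ge\frac{c\log^2R}{kn}.\tag{6}$$

We now sparsify $\phi\psi^\top$ by Maurey's sampling method. Put
$$\bar\phi_a=\min\{|\phi_a|,d/S\},\quad\bar\psi_l=\min\{|\psi_l|,d/S\},\quad q_{al}=c_0S\bar\phi_a\bar\psi_l,$$
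where $c_0=1/(96e)$. Since $d^2\le S$, we have $q_{al}\le1$. Independently, let $Z_{al}=\phi_a\psi_l/q_{al}$ with probability $q_{al}$, and $Z_{al}=0$ otherwise. Then $\mathbb EZ=\phi\psi^\top$.

Summing over the support, $\sum_a\phi_a^2/\bar\phi_a\le\|\phi\|_1+(S/d)\|\phi\|_2^2\le4$, and likewise for $\psi$. Therefore
$$\mathbb E\|Z\|_F^2\le\frac{16}{c_0S},\qquad\mathbb E\|\mathcal A(Z-\phi\psi^\top)\|_F^2\le\frac{64}{c_0S}.$$

The expected number of nonzeros of $Z$ is at most $9c_0S$, so there are more than $S/2$ with probability below $0.1$. Each row or column has expected count at most $3c_0d$. By Chernoff's bound, its count reaches $d/2$ with probability at most $(6ec_0)^{d/2}=4^{-d}$. Moreover, $(N+L)4^{-d}\le(e/4)^d<0.1$.

Applying Markov's inequality to the two norms, we find $Z\in\mathcal H(S/2,d/2)$ with
$$\|Z\|_F^2\le C_0/S,\qquad\|\mathcal A(Z-\phi\psi^\top)\|_F^2\le C_0/S,\qquad C_0=256/c_0.$$
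Let $H=hh'^\top-Z$. It lies in $\mathcal H(S,d)$ because $\beta^3\le d/2$ and $\beta^6\le S/2$. By (6), $\|\mathcal A(H)\|_F^2\le C_0/S$.

If $\rho^2\ge4C_0/S$, then $\|H\|_F\ge\rho/2$, and so $\nu^2\le4C_0/(S\rho^2)$. Otherwise the same inequality follows from $\nu\le1$. Substituting (6) completes the proof. ∎

Theorem 1 weakens when $d$ is small. For the RIP, the squared logarithm is needed even when $d=1$.

**Proposition 2.** *Let $d^2\le S$, $R'\triangleq d\min\{N_T,L\}/S\ge2$ and $N_t,N_f\ge\log R'$. If (2) satisfies $\mathrm{RIP}(S,d,1/2)$, then $N_{tr}\ge S\log^2R'/24$.*

*Proof:* Put $m=\lfloor S/d\rfloor\ge d$, $t=\log R'/(2k)$ and $t'=\log R'/(2n)$. A uniformly random unit vector $u\in\mathbb C^k$ has $|u^{\mathsf H}x_a|^2\ge t\|x_a\|_2^2$ with probability $(1-t)^{k-1}\ge1/R'$. So some $u$ has this property for $m$ angles. Similarly, some unit $v$ has $|f_l^{\mathsf H}v|^2\ge t'\|f_l\|_2^2$ for $m$ delays.

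Join these angles and delays by a $d$-regular bipartite graph. On its edges, give $H$ entries of modulus $(md)^{-1/2}$, with phases that align the terms of $u^{\mathsf H}\mathcal A(H)v$. The RIP gives $\|x_a\|_2^2\|f_l\|_2^2\ge1/2$, so $3/2\ge\|\mathcal A(H)\|_F^2\ge md\,tt'/2$. Finally, $md\ge S/2$. ∎

## IV. Sparse Channel Estimation Under the RBD Model

We now match these bounds with the design of [1]. The tones are drawn uniformly without replacement, $F$ is given by (1), and
$$L\le N_0\le p,\qquad dp^\epsilon\le N_t\le N_T,\qquad dp^\epsilon\le N_f\le N_0/2.\tag{7}$$

**Theorem 2.** *For $\epsilon,\delta\in(0,1)$ there are $C$ and $p_0$ with the following property. Let $p\ge p_0$ and assume (7). Let $X=N_t^{-1/2}BA_T$, where $B$ is independent of the tones and has independent, zero-mean, unit-modulus entries. If $N_{tr}\ge CS\log^2p$, then (2) satisfies $\mathrm{RIP}(S,d,\delta)$ with probability at least $1-1/p$.*

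The proof splits $HF^{\mathsf H}$ into orthogonal pieces according to singular value scale. This is a matrix analogue of the level-by-level approximation of Haviv and Regev [11]. Three logarithms arise: from the choice of support, from the number of scales, and from directions in which the $f_l$ concentrate. Such directions are few, so the last two logarithms add rather than multiply.

In this section $\gamma=\epsilon/4$, constants depend only on $\epsilon$, and $p$ is sufficiently large.

By [12, Thm. 1.1], $n\le N_0/2$ random rows of the $N_0$-point DFT, once normalized, have the RIP of order $d$ with any fixed distortion when $n$ exceeds a suitable multiple of $d\log(2eN_0/d)\log(2d)$. The failure probability is at most a constant times any prescribed negative power of $N_0$. Hence, under (7), with probability at least $1-p^{-2}$,
$$\big|\|Fv\|_2^2-\|v\|_2^2\big|\le(\delta/4)\|v\|_2^2\quad\text{for all }d\text{-sparse }v.\tag{8}$$

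The first lemma controls much larger sets of columns. Its use of one potential for all amplitude levels is the descent method of Burstein, Iosevich and Krause [12].

**Lemma 2.** *With probability at least $1-p^{-2}$, every column submatrix $F_{\mathcal D}$ satisfies $\|F_{\mathcal D}\|^2\le C\Lambda(p^\gamma+|\mathcal D|/n)$.*

*Proof:* Let $b=|\mathcal D|$, and let $v$ be supported on $\mathcal D$ with $\|v\|_2=b^{-1/2}$, so that $\|v\|_1\le1$. Write $\hat v(\omega)=\sum_lv_le^{\mathrm j2\pi\omega l/N_0}$.

Put $q=1+1/\Lambda$. Then $\|u\|_q\le\|u\|_1\le e\|u\|_q$ on $\mathbb C^L$, and by [13],
$$\Big\|\frac{u+u'}2\Big\|_q^2+(q-1)\Big\|\frac{u-u'}2\Big\|_q^2\le\frac{\|u\|_q^2+\|u'\|_q^2}{2}.\tag{9}$$

Start with $\mathcal K=\{y:\|y\|_2\le b^{-1/2}\}$, and always let $u$ minimize $\|\cdot\|_q$ over the current $\mathcal K$. Process the levels $s=1,\dots,\lceil\log_2n\rceil$ in order. While some $i$ has $|(\hat v-\hat u)(\omega_i)|>2^{-s}$, intersect $\mathcal K$ with
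$$\{y:\operatorname{Re}\zeta(\hat y-\hat u)(\omega_i)\ge2^{-s-1}\},$$
where $\zeta\in\{\pm1,\pm\mathrm j\}$ is chosen so that $v$ remains in $\mathcal K$. Record $(i,\zeta,s)$.

The midpoint of two consecutive minimizers lies in the older set. By (9), each cut therefore raises $\|u\|_q^2$ by at least $4^{-s}/(8e^2\Lambda)$. Since $\|u\|_q\le\|v\|_q\le1$, the number $M_s$ of cuts made through level $s$ satisfies
$$\sum_s4^{-s}M_s\le C\Lambda.\tag{10}$$

After level $s$, every tone with $|\hat v(\omega_i)|>2^{1-s}$ lies in $\Omega=\{\omega:|\hat u(\omega)|>2^{-s}\}$. By Parseval's identity, $|\Omega|\le N_04^s/b$. The set $\Omega$ is determined by $b$, $s$, the record, and the tones whose indices appear in the record.

Fix $b$, $s$ and one of the at most $p^{3M}$ records of length $M$. Condition on its tones, and ignore the record if it makes $\mathcal K$ empty. The probability that at least $m$ other tones lie in $\Omega$ is at most $(en4^s/(bm))^m$. This is at most $p^{-4(M+1)}$ when
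$$m=\lceil ep^\gamma n4^s/b+4(M+1)/\gamma\rceil.$$
A union bound shows that, with probability at least $1-p^{-2}$, for all $b$, $v$ and $s$,
$$\#\{i:|\hat v(\omega_i)|>2^{1-s}\}\le C(p^\gamma n4^s/b+M_s+1).$$
Summing over levels and using (10) gives $\sum_i|\hat v(\omega_i)|^2\le C\Lambda(p^\gamma n/b+1)$. Multiply by $b/n$. ∎

In the remaining lemmas, fix $F$ satisfying (8) and Lemma 2, and assume
$$dp^{2\gamma}\le\lambda\triangleq S/n\le p.\tag{11}$$
The letter $H$ denotes a unit-norm element of $\mathcal H(S,d)$, with support $E$ and response $G=HF^{\mathsf H}$. For $E'\subseteq E$, put $M_{E'}=\sum_{(a,l)\in E'}f_lf_l^{\mathsf H}$.

**Lemma 3.** *For every $E'\subseteq E$ and every projection $P$ of rank $r$,*
$$\|M_{E'}\|\le C\Lambda(dp^\gamma+|E'|/n),\qquad\operatorname{tr}(PM_E)\le C(r+\Lambda)\lambda.$$
*In particular, $\|M_E\|\le C\Lambda\lambda$, and the $\Lambda$-th largest eigenvalue of $M_E$ is at most $C\lambda$.*

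*Proof:* Split $E'$ into $d$ sets, each with distinct delays, and apply Lemma 2. This gives the first bound.

For the second, suppose first that $r\le(\gamma/4)\log p$. The unit sphere of the range of $P$ has a $1/2$-net of size at most $5^{2r}\le p^\gamma$. Assign each $l$ a net point $y$ with $\|Pf_l\|_2\le2|y^{\mathsf H}f_l|$, and partition $E$ into sets $E_y$ accordingly. Then
$$\operatorname{tr}(PM_E)\le4\sum_y\|M_{E_y}\|\le C\Lambda(dp^{2\gamma}+S/n)\le C\Lambda\lambda.$$
A general $P$ is a sum of $O(1+r/\Lambda)$ such projections. ∎

**Lemma 4.** *For $1\le m\le p^8$ there is a set $\mathcal N_m$ of at most $e^{Cm\Lambda}$ matrices with the following property. For every $H$ and every projection $P$, some $H'\in\mathcal N_m$ satisfies*
$$\|(H-H')F^{\mathsf H}P\|^2\le\frac Cm\big(\lambda+\|PM_{E(m)}P\|\big),$$
*where $E(m)=\{(a,l):|h_{al}|^2\ge1/(md\Lambda)\}$.*

*Proof:* Delete the entries outside $E(m)$. By Cauchy–Schwarz in each row, the response of the deleted part has squared spectral norm at most $\|M_E\|/(m\Lambda)\le C\lambda/m$.

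Keep each remaining entry independently with probability $q_{al}=\min\{1,m|h_{al}|^2\}\ge1/(d\Lambda)$, and divide it by $q_{al}$. The resulting error $\Delta$ has independent centered entries with
$$\mathbb E|\Delta_{al}|^2\le1/m,\qquad|\Delta_{al}|^2\le d\Lambda/m.$$
Thus $U_a=m\sum_l|\Delta_{al}|^2/(d\Lambda)$ is a sum of independent $[0,1]$-valued terms, and $\mathbb EU_a\le1$. It follows that $\mathbb Ee^{U_a}\le e^2$ and $\mathbb E\max_aU_a\le\Lambda+2$.

Independent positive semidefinite $n\times n$ matrices satisfy [14, Thm. 5.1]
$$\mathbb E\Big\|\sum_aT_a\Big\|\le2\Big\|\sum_a\mathbb ET_a\Big\|+C\log(2n)\,\mathbb E\max_a\|T_a\|.$$
Apply this to the outer products of the rows of $\Delta F^{\mathsf H}P$, bounding their norms by (8). We obtain
$$\mathbb E\|\Delta F^{\mathsf H}P\|^2\le\frac{2\|PM_{E(m)}P\|+Cd\Lambda^3}{m},$$
and $d\Lambda^3\le\lambda$.

By Markov's inequality, some outcome is within three times this bound and has at most $3m$ nonzeros. These have modulus at most $d\Lambda\le p$. Rounding them to $p^{-5}(\mathbb Z+\mathrm j\mathbb Z)$ changes the response by at most $p^{-4}\le\sqrt{\lambda/m}$ and leaves at most $e^{Cm\Lambda}$ possibilities. ∎

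**Lemma 5.** *Fix a projection $\Pi$ of rank $r$, a matrix $V=V\Pi$, numbers $\rho,\mu>0$, and $t\ge1$. With probability at least $1-Ce^{-t}$, every $H$ with $\|G\Pi-V\|\le\rho$ and $\|\Pi M_E\Pi\|\le\mu$ satisfies*
$$\big(\|XG\Pi\|_F-\|G\Pi\|_F\big)^2\le C\Big(\rho^2r+\frac{\mu\Lambda+(\|V\|+\rho)^2t}{k}\Big).$$

*Proof:* We use Talagrand's inequality [15, Thm. 2.1.13]: a convex $1$-Lipschitz function of $B$ deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2}$.

The function $\|XV\|_F$ is convex, is $\|V\|/\sqrt k$-Lipschitz, and has second moment $\|V\|_F^2$. Hence, with probability at least $1-Ce^{-t}$,
$$\big|\|XV\|_F-\|V\|_F\big|\le C\|V\|\sqrt{t/k}.$$

Let $D=G\Pi-V$ range over the admissible $H$. Then $\|D\|_F\le\rho\sqrt r$. For a fixed $Q=Q\Pi\in\mathbb C^{k\times n}$ with $\|Q\|_F=1$, the function $\Phi_Q=\sup_D\operatorname{Re}\operatorname{tr}(Q^{\mathsf H}XD)$ is convex and $\rho/\sqrt k$-Lipschitz.

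In $\Phi_Q$, the term involving $V$ does not depend on $H$ and has mean zero. The other term is $\operatorname{Re}\sum h_{al}(Qf_l)^{\mathsf H}x_a$, and
$$\sum|h_{al}|\,\|Qf_l\|_2\le\operatorname{tr}(QM_EQ^{\mathsf H})^{1/2}\le\sqrt\mu.$$
Hoeffding's inequality therefore gives
$$\mathbb E\Phi_Q\le\sqrt\mu\ \mathbb E\max_{a,l:\,Qf_l\ne0}\frac{|(Qf_l)^{\mathsf H}x_a|}{\|Qf_l\|_2}\le C\sqrt{\mu\Lambda/k}.$$
A union bound over a $1/2$-net of at most $5^{2kr}$ matrices $Q$ shows that, with probability at least $1-Ce^{-t}$,
$$\sup_D\|XD\|_F\le C\big(\sqrt{\mu\Lambda/k}+\rho\sqrt{r+t/k}\big).$$
The triangle inequality completes the proof. ∎

*Proof of Theorem 2:* Let $\eta\le1/8$ be a small constant, to be chosen in terms of $\epsilon$ and $\delta$. The constants below do not depend on $\eta$. Since $\mathcal H(S,d)$ grows with $S$, it suffices to treat $S=\lfloor\eta^4kn/\Lambda^2\rfloor$. Then (11) holds.

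Set $\sigma_s=2^{1-s}$ and $m_s=C_1\lambda/(\eta\sigma_s)^2$, with $C_1$ large. Let $J=O(\Lambda)$ be the first index with $\sigma_J\le p^{-2}$, and let $s_*$ be the first with $m_{s_*}>S/(d\Lambda^2)$.

*Decomposition.* For each $H$ we construct decreasing projections $P_s$ with $\|GP_s\|\le\sigma_s$, starting from $P_0=I$. At each stage $s<J$ we need
$$\|P_sM_{E(m_s)}P_s\|\le C\lambda.\tag{12}$$
For $s<s_*$, this follows from Lemma 3, because $|E(m_s)|\le m_sd\Lambda\le S/\Lambda$.

If stage $s_*$ is reached, we first split off one extra block. Round the top $\Lambda$ unit eigenvectors of $M_E$ to vectors $y_1,\dots,y_\Lambda\in p^{-2}(\mathbb Z+\mathrm j\mathbb Z)^n$. Let $\Pi_*$ project onto the span of the vectors $P_{s_*}y_i$, and replace $P_{s_*}$ by $P_{s_*}-\Pi_*$.

A unit vector in the new range is orthogonal to every $y_i$. Its inner product with each of the top eigenvectors thus has modulus at most $1/p$. Lemma 3 now gives (12) for all $s\ge s_*$.

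Given (12), Lemma 4 supplies $H_s\in\mathcal N_{m_s}$ with $\|(H-H_s)F^{\mathsf H}P_s\|\le\eta\sigma_s$. Let $\Pi_s$, of rank $r_s$, project onto the right singular vectors of $H_sF^{\mathsf H}P_s$ with singular value above $\sigma_s/4$. Set $V_s=H_sF^{\mathsf H}\Pi_s$ and $P_{s+1}=P_s-\Pi_s$. Then
$$\|GP_{s+1}\|\le\sigma_s/2,\qquad\|G\Pi_s-V_s\|\le\eta\sigma_s,\qquad\|V_s\|\le2\sigma_s.$$

Every unit $u$ in the range of $\Pi_s$ has $\|Gu\|_2\ge\sigma_s/8$. Together with (7) and the definition of $s_*$, this gives
$$\sum_sr_s\sigma_s^2\le64\|G\|_F^2\le128,\qquad\Lambda\sigma_{s_*}^2\le\frac{C_1d\Lambda^3}{\eta^2n}\le\eta^2.\tag{13}$$

The blocks $\Pi_*,\Pi_0,\dots,\Pi_{J-1}$ are mutually orthogonal. In each nonzero block, choose a unit vector maximizing the quadratic form of $M_E$. Lemma 3, applied to the span of these $O(\Lambda)$ vectors, yields
$$\sum_{\text{blocks }\Pi}\|\Pi M_E\Pi\|\le C\Lambda\lambda.\tag{14}$$

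*Union bound.* The pair $(\Pi_s,V_s)$ is determined by $H_0,\dots,H_s$ and, if $s\ge s_*$, by the $y_i$. The $y_i$ have at most $e^{Cn\Lambda^2}$ possible values, and $n\Lambda\le m_{s_*}$ by (11). Since $m_s$ grows geometrically, there are at most $e^{Cm_s\Lambda}$ possible pairs at stage $s$. The same count at $s=s_*$ covers $\Pi_*$.

Apply Lemma 5 to every possible pair, with $\rho=\eta\sigma_s$ and $t=C'm_s\Lambda$. Let $\mu$ range over the positive integer multiples of $\lambda$ up to $C\Lambda\lambda$. For $\Pi_*$, use $V=0$, $\rho=\sigma_{s_*}$ and $t=C'm_{s_*}\Lambda$. For large $C'$, all these conclusions hold together with probability at least $1-p^{-2}$.

*Summation.* In each block we may take $\mu\le\lambda+\|\Pi M_E\Pi\|$, and we have $(\|V\|+\rho)^2t\le C\lambda\Lambda/\eta^2$. The remainders $\|GP_J\|_F$ and $\|XGP_J\|_F$ are at most $1/p$. By orthogonality, (13) and (14),
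$$\big(\|XG\|_F-\|G\|_F\big)^2\le\sum_{\text{blocks }\Pi}\big(\|XG\Pi\|_F-\|G\Pi\|_F\big)^2+p^{-2}\le C\Big(\eta^2+\frac{\lambda\Lambda^2}{\eta^2k}\Big)\le C\eta^2.$$
Choose $\eta$ so that the right side is at most $(\delta/8)^2$. Applying (8) to the rows of $H$ gives $|\|G\|_F^2-1|\le\delta/4$, and the RIP follows. ∎

## V. Comparison With the DBD Model

To show that repetition causes the second logarithm, we treat distinct pilots on the same class.

**Theorem 3.** *For $\epsilon,\delta\in(0,1)$ there are $C$ and $p_0$ with the following property. Let $p\ge p_0$, assume (7), and draw the tones as before. Let $X_i=N_t^{-1/2}B_iA_T$, where the $B_i$ are independent Rademacher matrices, independent of the tones. If $N_{tr}\ge CS\log p$, then the DBD map satisfies $\mathrm{RIP}(S,d,\delta)$ with probability at least $1-1/p$.*

*Proof:* Fix $F$ satisfying (8). For a unit-norm $H\in\mathcal H(S,d)$, let $u_i$ be the real part of column $i$ of $A_TG$. Cauchy–Schwarz gives $\|u_i\|_2^2\le d/n$.

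Put $Z_i(x)=\|B_ix\|_2-\sqrt k\|x\|_2$ for real $x$. By [16, Thm. 1.3], $Z_i(x)-Z_i(x')$ has subgaussian norm at most $C\|x-x'\|_2$. Hence $|\mathbb EZ_i(x)|\le C\|x\|_2$. By independence, the process $\sum_i(Z_i-\mathbb EZ_i)(x_i)$ has subgaussian increments on $\mathbb R^{Nn}$.

Consider this process on
$$\mathcal T=\{(w_iu_i)_i:\ w\ge0,\ \|w\|_2\le1,\ H\text{ as above}\}.$$
This set contains $0$ and has radius at most $\sqrt{d/n}$. Let $\varpi$ be its Gaussian width. The majorizing measure theorem [16, Thm. 4.1] bounds the absolute value of the process by $C(\varpi+x\operatorname{diam}\mathcal T)$ with probability at least $1-e^{-x^2}$.

Take $x=\sqrt n$. Each $Z_i$ is positively homogeneous, so optimizing over $w$ gives
$$\sup_H\Big(\sum_iZ_i(u_i)^2\Big)^{1/2}\le C(\varpi+\sqrt d).$$

To bound $\varpi$, let the $g_i$ be independent standard Gaussian vectors and fix a unit $w\in\mathbb R^n$. The sum $\sum_iw_ig_i^\top u_i$ is the real part of a linear form in $H$ whose coefficients are Gaussian with second moment $1/n$. Since $\sum|h_{al}|\le\sqrt S$, its supremum over $H$ has mean at most $C\sqrt{S\Lambda/n}$. This supremum is $\sqrt{d/n}$-Lipschitz in $(g_i)$. Gaussian concentration over a $1/2$-net of at most $5^n$ vectors $w$ gives $\varpi\le C(\sqrt{S\Lambda/n}+\sqrt d)$.

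The imaginary parts are treated identically. Thus, with probability at least $1-2e^{-n}$,
$$\sup_H\big|\|\mathcal A(H)\|_F-\|G\|_F\big|\le C\sqrt{\frac{S\Lambda}{kn}+\frac dk}.$$
Now use (7) and (8). ∎

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $\kappa\ge3$. Suppose that $p$ is large, $L\le N_0\le p$, and*
$$d\ge p^\epsilon,\qquad S\ge d^2p^{2\epsilon},\qquad\min\{N_T,L\}\ge p^\epsilon S/d.$$
*The least $N_{tr}$ at which some power-limited RBD design admits noise gain $\kappa$ is $\Theta(S\log^2p)$. A DBD design with the same power admits it with $N_{tr}=O(S\log p)$.*

*Proof:* Theorem 1 applies with $R\ge p^\epsilon$. For the upper bounds, apply Theorems 2 and 3 to $\mathcal H(2S,2d)$ with $\delta=1/2$, and then use Proposition 1. Take $N_t=N_f$ of order $\sqrt S\log p$ and $\sqrt{S\log p}$, respectively. Condition (7) holds because $\sqrt S\ge dp^\epsilon$ and $\min\{N_T,L\}\ge p^{2\epsilon}\sqrt S$. ∎

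### A. Discussion

The hypotheses of Corollary 1 hold, for example, when $N_T=L=S=p^{1/2}$ and $d=p^{1/10}$.

The paper [1] asks whether performance depends only on $N_{tr}$. In the regime of Corollary 1, the order of the RBD threshold is the same for every split of $N_{tr}$ allowed by (7). It does depend on whether pilots are repeated. Between the orders $S\log p$ and $S\log^2p$, distinct pilots give a near-isometry, while no repeated design is stable. Above that range both are near-isometries, which agrees qualitatively with the experiments in [1].

These results are asymptotic, and their constants are too large to predict performance at practical sizes. The lower bound concerns worst-case channels and noise. It does not assert a gap in mean squared error under Gaussian noise.

## VI. Conclusion

For distributed sparse channels in the polynomial regime of Corollary 1, stable estimation with repeated pilots takes $\Theta(S\log^2p)$ training resources. Random pilots on random tones are order-optimal among repeated designs, and distinct pilots save at least a factor of order $\log p$. Two questions remain. One is whether Theorem 1 keeps its full strength when $d$ is only polylogarithmic in $p$. The other is whether the factor $p^\epsilon$ in Theorem 2 can be reduced to a power of $\log p$.
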